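# The minimax exponent of uniform conditional density estimation under covariate-dependent censoring, for smoothness up to two

Claude

*Autonomous unpublished manuscript*

**Abstract:** A lifetime is right censored by a variable that is independent of it only conditionally on a $d$-dimensional covariate. The conditional density is Hölder of order $s\in(0,2]$, and the covariate density is bounded above and below. The censoring law is continuous, has mass bounded away from zero beyond the horizon, and is Hölder of order $\gamma\in[0,1]$ in the covariate, where $\gamma=0$ means no regularity. The conditional survival function of the lifetime may vanish. We construct a recursively updated kernel estimator whose error, uniformly up to the horizon and on interior compact sets of covariates, is almost surely $O((\log n/n)^\alpha)$, where
$$\alpha=\min\Big\{\frac{s}{2s+d+1},\ \frac{\gamma+s^2/(s+1)}{s+d}\Big\}.$$
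On Hölder balls of large enough radius, no estimator has a larger exponent. For $s=2$, the rate known under independent censoring therefore remains attainable for $\gamma=0$ exactly when $d\le4$.

**AMS 2000 subject classifications:** 62G07, 62G20, 62N02, 62C20.

**Keywords and phrases:** Censored data, conditional density, covariate-dependent censoring, minimax rate, recursive estimation, uniform almost sure convergence.

**Contents**

1. Introduction
2. Presentation of estimates
3. Assumptions and main results
4. Numerical illustration
5. Proofs of the intermediate results

## 1. Introduction

The conditional density of a lifetime shows features, such as several modes or a late cluster of failures, that a regression function hides. Two difficulties often occur together when it is estimated from censored data. Loss to follow-up depends on the covariates, and for some covariate values almost nobody survives to the end of the study. This paper determines their joint effect on the uniform rate of convergence.

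When the censoring variable is independent of both the lifetime and the covariate, one can weight the observations by a Kaplan–Meier estimator. Khardani and Semmar [8, Theorem 3.2] proved uniform strong consistency for a recursive estimator of this type. Their rate, for twice differentiable densities, is at best $(\log n/n)^{2/(d+5)}$, and it holds on time intervals that stop before the end of the support. Recursive weighted estimators are studied further in [17], and [9] gives an exact law of the logarithm for a nonrecursive one. Remark 3.1 of [8] raises the case of conditional independence and leaves it aside.

Work under conditional independence goes back to [4] and [5]. Recently, [3] obtained optimal uniform rates for a recursive estimator of the conditional hazard, and [12] added anytime-valid bands. These methods smooth two functions that contain the censoring law and the covariate density as factors, and then divide by the at-risk function. Rates in $L^2$ for bounded log-hazards are given in [11]. To our knowledge, the available uniform rates for the conditional density or hazard in this setting all keep the at-risk probability away from zero. They do not cover the whole model of [8], in which the conditional survival function may vanish inside the estimation region.

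We assume conditional independence, with no lower bound on the conditional survival function and no smoothness of the covariate density. Under the conditions listed in the abstract, we attain the classical rate $(\log n/n)^{s/(2s+d+1)}$ whenever
$$\gamma\ \ge\ \gamma_0:=\frac{s(d-s^2)}{(s+1)(2s+d+1)}.\tag{1.1}$$
Thus no smoothness of the censoring law in the covariate is needed when $d\le s^2$. If (1.1) fails and the Hölder radius is large enough, every estimator is polynomially slower in the worst case, and ours has the best exponent. In that regime our two bounds match up to a factor $n^\epsilon$, for every $\epsilon>0$. We do not treat $s>2$.

The second regime can be explained as follows. Where the survival probability is $\sigma$, the density can still be as large as $\sigma^{s/(s+1)}$, and the survival probability can change by a constant factor over a distance $\sigma^{1/s}$. A cube of that side contains about $n\sigma^{1+d/s}$ individuals at risk. Once this number is small, the effects of death and censoring can be confounded.

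Several of our tools are borrowed. The local fit of events against exposure is in the spirit of [14]. Formula (2.1) is the doubly robust transformation of [15] (see also [16]), with lifetime and censoring interchanged. Undersmoothed nuisance estimators computed on separate samples come from [13] and [10]. Lower bounds based on local mixtures with many equal moments appear in [21] and [2], and a change of regime caused by rough nuisance functions is known for treatment effects [7]. What we add is a bias analysis that remains valid as the survival function tends to zero, and the construction of Lemma 3.10.

Section 2 defines the estimator. Section 3 states the two theorems and reduces them to lemmas. Section 4 tabulates some exponents, and Section 5 proves the lemmas.

## 2. Presentation of estimates

Let $(X_i,T_i,C_i)$ be independent copies of $(X,T,C)\in\mathbb R^d\times[0,\infty)^2$. We observe $X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=\mathbb 1\{T_i\le C_i\}$. Given $X=x$, the lifetime $T$ has density $\phi(\cdot|x)$, survival function $S(\cdot|x)$ and hazard $\lambda=\phi/S$. The variable $C$ has conditional distribution function $G(\cdot|x)=1-\bar G(\cdot|x)$, and $X$ has density $\ell$. We write $z=(x,t)$ and $\phi(z)=\phi(t|x)$. The estimation region is $\mathcal C\times[0,\tau]$, where $\mathcal C\subset(0,1)^d$ is compact.

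Under conditional independence, the uncensored observations have sub-density $\phi\bar G\ell$. To remove the factor $\bar G\ell$, we attach to each observation a process $R_i(t)$ whose conditional mean is close to $\bar G(t|X_i)$.

Let $m$ be the power of two with $4m\le n<8m$. The first $3m$ observations form three blocks $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of size $m$. The other $n'=n-3m$ observations form the main sample. For a large constant $A$, put
$$k=A\log m,\qquad \zeta_0=(\log m/m)^{1/(s+d)}.$$
The letter $B$ denotes a half-open dyadic subcube of $[0,1)^d$, with side $\zeta$ and lower corner $x_B$. Individual $j$ is *at risk in $B$ at time $u$* if $X_j\in B$ and $Y_j\ge u$.

**Choice of a cube.** Let $B(x,t)$ be the smallest dyadic cube containing $x$ in which at least $k$ members of $\mathcal D_0$ are at risk at time $t$. If there is none, take $[0,1)^d$.

**Censoring law.** Let $n_B(v)$ be the number of members of $\mathcal D_1$ at risk in $B$ at time $v$. For $u\le t$, set
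$$\Gamma_B(u,t)=\prod_{j\in\mathcal D_1:\ X_j\in B,\ \delta_j=0,\ u<Y_j\le t}\Big(1-\frac1{n_B(Y_j)}\Big).$$

**Reciprocal of the survival function.** Let $p_B(x)$ be the column vector $(1,(x-x_B)/\zeta)$ if $s>1$, and let $p_B=1$ if $s\le1$. Let $\Pi_B(u)$ be the sum of $p_B(X_j)p_B(X_j)^\top$ over the members of $\mathcal D_2$ at risk in $B$ at time $u$. For these members put
$$w_j(u,x)=p_B(x)^\top\Pi_B(u)^{-1}p_B(X_j).$$
Set $w_j=0$ for the other members, and whenever $\Pi_B(u)$ is singular. We estimate $1/S(u|x)$ by
$$V_B(u,x)=\prod_{j\in\mathcal D_2:\ \delta_j=1,\ Y_j\le u}\big(1+w_j(Y_j,x)\big).$$

**Exposure.** Let $(X,Y,\delta)$ be an observation with $X\in B$. If $\zeta>\zeta_0$, put $R_B(t)=\Gamma_B(0,t)$. If $\zeta\le\zeta_0$, put
$$R_B(t)=\Gamma_B(0,t)+\int_{(0,t\wedge Y]}V_B(u,X)\,d_u\Gamma_B(u,t)-(1-\delta)\mathbb 1\{Y\le t\}V_B(Y,X)\Gamma_B(Y,t).\tag{2.1}$$
We write $R_i(t)$ for this quantity computed from observation $i$ with $B=B(X_i,t)$, and set $R_i=0$ if $X_i\notin[0,1)^d$.

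**The estimator.** Given a kernel $K$ and a bandwidth $h=h_m$, let $K_z(z')=h^{-(d+1)}K((z'-z)/h)$. Let $p_z(z')=(1,(z'-z)/h)$ if $s>1$, and $p_z=1$ otherwise. Define
$$\hat b_n(z)=\frac1{n'}\sum_{i=3m+1}^n\delta_i\mathbb 1\{Y_i\le\tau\}(K_zp_z)(X_i,Y_i),$$
$$\hat\Sigma_n(z)=\frac1{n'}\sum_{i=3m+1}^n\int_0^\tau(K_zp_zp_z^\top)(X_i,u)R_i(u)\,du.$$
Let $\tilde\Sigma_n(z)$ be obtained by moving each eigenvalue of $\hat\Sigma_n(z)$ to the nearest point of $[c_0,1/c_0]$, with $c_0$ specified in Section 3. The estimator $\hat\phi_n(t|x)$ is the first coordinate of $\tilde\Sigma_n(z)^{-1}\hat b_n(z)$.

**Remark 2.1.** While $m$ is unchanged, $\hat b_n$ and $\hat\Sigma_n$ are running means: a new observation adds one term and changes no earlier term. The running means for block size $2m$ start in parallel at observation $6m+1$, and they take over at $n=8m$. As with the Kaplan–Meier weights of [8], the auxiliary estimators require stored data.

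## 3. Assumptions and main results

Fix $d\ge1$, $s\in(0,2]$, $\gamma\in[0,1]$, $\tau,L>0$ and $\kappa\in(0,1)$. Let $I=[0,1]^d$. We write $Df$ for the gradient of $f$ if $s>1$, and set $Df=0$ if $s\le1$. Vector norms are Euclidean and matrix norms are Frobenius. The letters $M$ and $c$ denote positive constants that may change from line to line, and that do not depend on $n$ or on the law of the data.

**Assumption A1.**

(i) $T$ and $C$ are independent given $X$, and $\kappa\le\ell\le1/\kappa$ on $I$.

(ii) For $x\in I$, the function $\bar G(\cdot|x)$ is continuous on $[0,\tau]$, with $\bar G(0|x)=1$ and $\bar G(\tau|x)\ge\kappa$.

**Assumption A2.** On $I\times[0,\infty)$ we have $\phi\le L$, $|D\phi|\le L$ and
$$|\phi(z')-\phi(z)-D\phi(z)\cdot(z'-z)|\le L|z'-z|^s.$$

**Assumption A3.** If $\gamma>0$, then for $x,x'\in I$ the function $G(\cdot|x)-G(\cdot|x')$ is Lipschitz on $[0,\tau]$ with constant $L|x-x'|^\gamma$. If $\gamma=0$, nothing is required.

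Let $\mathcal P$ be the set of laws satisfying A1–A3, and put
$$\alpha_1=\frac s{2s+d+1},\qquad\alpha_2=\frac{\gamma+s^2/(s+1)}{s+d}.$$
The inequality $\alpha_2\ge\alpha_1$ is equivalent to (1.1).

**Remark 3.1.** Assumption A3 holds if $C$ has a conditional density that is $\gamma$-Hölder in $x$ with constant $L$. It holds with $\gamma=1$ if $C$ is independent of $X$, whether or not $C$ has a density. None of the assumptions bounds $S$ from below.

### 3.1. Uniform strong consistency with rate of convergence

**Assumption C.**

(i) $K$ is nonnegative, Lipschitz and supported in the unit ball of $\mathbb R^{d+1}$, with $K(0)>0$.

(ii) $h_m\to0$ and $mh_m^{d+1}/\log m\to\infty$.

The matrix $\hat\Sigma_n(z)$ estimates
$$\Sigma(z)=\int_{\mathbb R^d}\int_0^\tau(K_zp_zp_z^\top)(x',u)\,\bar G(u|x')\ell(x')\,du\,dx'.$$
For small $h$ and $z\in\mathcal C\times[0,\tau]$, the window $W(z)=\{z'\in\mathbb R^d\times[0,\tau]:|z'-z|\le h\}$ contains a half ball of radius $h$ centred at $z$. Hence the eigenvalues of $\Sigma(z)$ lie in $[c_0,1/c_0]$ for some $c_0=c_0(K,\kappa,d)>0$. This is the constant used in Section 2.

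**Theorem 3.2.** *Suppose that A1–A3 and C hold, and that $A\ge A_0(d,s,\tau,L,\kappa,\mathcal C)$. Then*
$$\sup_{x\in\mathcal C}\sup_{0\le t\le\tau}|\hat\phi_n(t|x)-\phi(t|x)|=O\Big\{h^s+\sqrt{\frac{\log n}{nh^{d+1}}}+\Big(\frac{\log n}n\Big)^{\alpha_2}\Big\}\quad a.s.\tag{3.1}$$
*More precisely, the left side exceeds $M$ times the expression in braces with probability $O(n^{-2})$, uniformly over $\mathcal P$. The last term can be omitted if $\gamma\ge\gamma_0$, or if $S(\tau|x)\ge\kappa$ on $I$.*

**Remark 3.3.** Take $s=2$ and $C$ independent of $(X,T)$. Then the last term disappears in every dimension. For nonnegative lifetimes and bounded second derivatives, our estimator thus has the rate of [8, Theorem 3.2] with a common bandwidth. That paper assumes $\bar G(\tau_F)>0$ at the endpoint $\tau_F$ of the support of $T$, but requires $\tau<\tau_F$. Here $\tau=\tau_F$ is allowed. Our tuning uses $s$ and the constants of the model, but not $\gamma$.

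#### 3.1.1. Proof of Theorem 3.2

Throughout, $n$ is large. "With high probability" means outside an event of probability $O(n^{-2})$, uniformly over $\mathcal P$. Put
$$r_n=h^s+\sqrt{\frac{\log m}{mh^{d+1}}},\qquad\rho_n=\zeta_0^{\gamma+s^2/(s+1)}=\Big(\frac{\log m}m\Big)^{\alpha_2}.$$
For every $h$ we have $r_n\ge(\log m/m)^{\alpha_1}$, so $\rho_n\le r_n$ when $\gamma\ge\gamma_0$. Now $\gamma_0<s/(s+1)$, and A3 remains true, with a larger constant, when $\gamma$ is decreased. We may therefore assume
$$\gamma\le s/(s+1).\tag{3.2}$$

Let $\theta(z)=(\phi(z),hD\phi(z))$ if $s>1$, and $\theta(z)=\phi(z)$ otherwise. With $t^+=(t+h)\wedge\tau$, define
$$\sigma(z)=\min\{S(t^+|x'):|x'-x|\le(1+\sqrt d)h\},$$
$$\mathcal Z=\{z\in\mathcal C\times[0,\tau]:\sigma(z)^{s/(s+1)}\ge r_n\}.$$
We use the decomposition
$$\tilde\Sigma_n^{-1}\hat b_n-\theta=\tilde\Sigma_n^{-1}(\hat b_n-\Sigma\theta)+\tilde\Sigma_n^{-1}(\Sigma-\tilde\Sigma_n)\theta.$$
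The matrix $\tilde\Sigma_n$ is the projection of $\hat\Sigma_n$ on a bounded convex set that contains $\Sigma$. Consequently
$$|\hat\phi_n-\phi|\le M|\hat b_n-\Sigma\theta|+M|\theta|\min\{1,\|\hat\Sigma_n-\Sigma\|\}.\tag{3.3}$$
The following lemmas hold under the assumptions of the theorem and (3.2).

**Lemma 3.4.** *With high probability, $|\hat b_n-\Sigma\theta|\le Mr_n$ on $\mathcal C\times[0,\tau]$.*

**Lemma 3.5.** *On $\mathcal C\times[0,\tau]$ we have $|\theta|\le M(h^s+\sigma^{s/(s+1)})$.*

**Lemma 3.6.** *With high probability,*
$$\sup_{z\in\mathcal Z}\sigma(z)^{s/(s+1)}\|\hat\Sigma_n(z)-\Sigma(z)\|\le M(r_n+\rho_n).$$
*The term $\rho_n$ can be omitted if $S(\tau|\cdot)\ge\kappa$ on $I$.*

Outside $\mathcal Z$, Lemma 3.5 bounds the last term of (3.3) by $Mr_n$. On $\mathcal Z$, Lemmas 3.5 and 3.6 bound it by $M(r_n+\rho_n)$. Lemma 3.4 handles the first term, and the Borel–Cantelli lemma gives (3.1). ∎

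### 3.2. Optimality of the rate

The infima below run over all estimators based on $n$ observations.

**Theorem 3.7.** *Suppose that $\mathcal C$ has nonempty interior and that $L\ge L_0(s,\tau)$.*

*(i) For some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\phi}\sup_{P\in\mathcal P}P\Big(\sup_{\mathcal C\times[0,\tau]}|\tilde\phi-\phi|\ge c(\log n/n)^{\alpha_1}\Big)\ge\frac12.$$

*(ii) For every $\epsilon>0$ and $x_0\in\mathcal C$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\phi}\sup_{P\in\mathcal P}P\Big(\sup_{0\le t\le\tau}|\tilde\phi(t|x_0)-\phi(t|x_0)|\ge n^{-\alpha_2-\epsilon}\Big)\ge\frac12.$$

*Both statements remain true if $X$ is known to be uniform on $I$.*

Some condition on $L$ is necessary in (ii). Indeed, $L\tau<1$ forces $S$ to be bounded below, and Theorem 3.2 then gives the classical rate.

Taking $h=(\log m/m)^{1/(2s+d+1)}$ in Theorem 3.2, we obtain the following.

**Corollary 3.8.** *Under the conditions of Theorem 3.7, the minimax exponent over $\mathcal P$ for the uniform error is $\min(\alpha_1,\alpha_2)$. The rate $(\log n/n)^{\alpha_1}$ is attainable if and only if $\gamma\ge\gamma_0$, and it is then optimal up to a constant. For $\gamma=0$, this condition reads $d\le s^2$.*

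#### 3.2.1. Proof of Theorem 3.7

We use two lemmas, valid under the conditions of the theorem. All the laws in them have $X$ uniform on $I$, and divergences refer to the observed data.

**Lemma 3.9.** *There are $P_0,\dots,P_\nu\in\mathcal P$, with $\nu=\nu_n\to\infty$ and $n\,\mathrm{KL}(P_j,P_0)\le\frac14\log\nu$, whose conditional densities are at mutual uniform distance at least $c(\log n/n)^{\alpha_1}$ on $\mathcal C\times[0,\tau]$.*

**Lemma 3.10.** *For every $\epsilon'>0$ there are finite families $\mathcal P_n^+,\mathcal P_n^-\subset\mathcal P$, times $t_n\in[0,\tau]$ and numbers $\varphi_n^\pm$ with the following properties.*

*(a) Every law in $\mathcal P_n^\pm$ has $\phi(t_n|x)=\varphi_n^\pm$ for all $x$, and $\varphi_n^+-\varphi_n^-\ge cn^{-(1+\epsilon')\alpha_2}$, where $c$ may depend on $\epsilon'$.*

*(b) There are mixtures of the $n$-sample laws over $\mathcal P_n^+$ and over $\mathcal P_n^-$ whose total variation distance tends to zero.*

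By Fano's inequality [18, Chapter 2], any rule for choosing among $P_1,\dots,P_\nu$ has maximal error probability at least $3/4-\log2/\log\nu$. This gives (i).

For (ii), take $\epsilon'\alpha_2<\epsilon$. An estimate of $\phi(t_n|x_0)$ with error below $(\varphi_n^+-\varphi_n^-)/2$ identifies the family. By (b), the two error probabilities of any test between the mixtures add up to at least $1-o(1)$. ∎

## 4. Numerical illustration

Table 1 gives exact values from Corollary 3.8. For $s=2$, Hölder regularity of order $2/3$ of the censoring law suffices for the classical rate in every dimension.

*Table 1. Minimax exponents.*

| $s$ | $d$ | Classical exponent | Exponent for $\gamma=0$ | Least $\gamma$ giving the classical rate |
|---|---|---|---|---|
| 1 | 1 | 1/4 | 1/4 | 0 |
| 1 | 2 | 1/5 | 1/6 | 1/10 |
| 1 | 5 | 1/8 | 1/12 | 1/4 |
| 2 | 1 | 1/3 | 1/3 | 0 |
| 2 | 4 | 2/9 | 2/9 | 0 |
| 2 | 5 | 1/5 | 4/21 | 1/15 |
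| 2 | 10 | 2/15 | 1/9 | 4/15 |

## 5. Proofs of the intermediate results

Choose $a_0>0$ so that $\mathcal C$ lies in the interior of $\mathcal C'=[a_0,1-a_0]^d$. Let $f$ be $\phi(u|\cdot)$ or $S(u|\cdot)=1-\int_0^u\phi(v|\cdot)\,dv$, with $u\le\tau$. Then $f\ge0$, and $f$ satisfies the bounds of A2 on $I$ with constant $L'=\max(1,L,L\tau)$. For $x\in\mathcal C'$ and $x'\in I$, we have the following form of Glaeser's inequality [6]:
$$|Df(x)|\le Mf(x)^{1-1/s}\ \ (\text{if }s>1),\qquad|f(x')-f(x)|\le\tfrac14f(x)+M|x'-x|^s.\tag{5.1}$$
To see the first bound, note that $0\le f(x)-\varrho|Df(x)|+L'\varrho^s$ for $0<\varrho\le a_0$. Take $\varrho=a_0(f(x)/L')^{1/s}$, or let $\varrho\to0$ if $f(x)=0$. The second bound follows by Young's inequality when $s>1$, and it is immediate when $s\le1$.

**Proof of Lemma 3.4.** We have $\mathbb E\hat b_n(z)=\int_{W(z)}K_zp_z\phi\bar G\ell$, and $|\phi-p_z^\top\theta(z)|\le Lh^s$ on $W(z)$. Thus $|\mathbb E\hat b_n-\Sigma\theta|\le Mh^s$.

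The summands of $\hat b_n(z)$ and their variances are bounded by $Mh^{-(d+1)}$. For any fixed $a$, Bernstein's inequality and C(ii) give
$$|\hat b_n(z)-\mathbb E\hat b_n(z)|\le M\sqrt{\log m/(mh^{d+1})}$$
outside an event of probability $O(m^{-a})$, with $M$ depending on $a$. Both $\hat b_n$ and its mean are Lipschitz in $z$ with constant $Mh^{-(d+2)}\le Mm^2$. A union bound over a grid of mesh $m^{-3}$ completes the proof. ∎

**Proof of Lemma 3.5.** Let $x_1$ attain the minimum defining $\sigma=\sigma(z)$, and put $r=\max(h,\sigma^{1/(s+1)})$. Let $P$ be the Taylor polynomial of $\phi(\cdot|x_1)$ at $t^+$ given by A2. Then
$$\int_{t^+}^{t^++r}|P|\le S(t^+|x_1)+Lr^{s+1}\le Mr^{s+1}.$$
Since $P$ has degree at most one, $|P|\le Mr^s$ on $[t^+-2r,t^+]$. Hence $\phi(u|x_1)\le Mr^s$ for $(t-h)\vee0\le u\le t^+$.

By (5.1), $\phi\le Mr^s$ on $W(z)$, and therefore $|p_z^\top\theta(z)|\le Mr^s$ there. As $W(z)$ contains a half ball of radius $h$, we get $|\theta(z)|\le Mr^s$. ∎

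**Preliminaries to the proof of Lemma 3.6.** Replace the sizes of $\mathcal D_1$, $\mathcal D_2$ and the main sample by independent Poisson variables with means $m$, $m$ and $n'$. Keep the normalization $1/n'$. The three sizes equal their means with probability at least $cm^{-3/2}$, and conditionally on this we recover the original model. An event of probability $O(m^{-4})$ in the Poisson model therefore has probability $O(n^{-2})$ in the original one. We work in the Poisson model until the last step of the proof.

Put $H_B(u)=P(X\in B,\ Y\ge u)$. This function is continuous on $[0,\tau]$, and
$$\kappa^2\zeta^d\inf_BS(u|\cdot)\le H_B(u)\le\kappa^{-1}\zeta^d\sup_BS(u|\cdot).\tag{5.2}$$
Fix a cube $B$, a function $f:B\to[0,1]$ and one of the three blocks. Let $F(u)$ be the sum of $f(X_j)$ over the members of the block at risk in $B$ at time $u$. Outside an event of probability $O(m^{-6})$,
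$$|F(u)-\mathbb EF(u)|\le M\big(\sqrt{mH_B(u)\log m}+\log m\big)\quad\text{for all }u\le\tau,\tag{5.3}$$
with an absolute constant $M$. To prove this, apply Bernstein's inequality at no more than $m+2$ times between which $mH_B$ decreases by at most one, and use the monotonicity of $F$.

Call $(B,t)$ *admissible* if $B\subset\mathcal C'$, $t\le\tau$ and $mH_B(t)\ge k/2$. Call $B$ admissible if $(B,0)$ is, and let $t_B$ be the largest $t$ for which $(B,t)$ is admissible. Admissible cubes satisfy $\zeta^d\ge1/m$, so their sides take $O(\log m)$ values.

Suppose that $(B,u)$ is admissible and $\zeta\le\zeta_0$. By (5.2),
$$\sup_BS(u|\cdot)\ge\frac{\kappa k}{2m\zeta^d}\ge\frac{\kappa A}2\zeta^s.$$
Applying (5.1) at a maximizer in the closure of $B$, we obtain, for large $A$,
$$\inf_BS(u|\cdot)\ \ge\ \frac12\sup_BS(u|\cdot)\ \ge\ \frac{\kappa k}{4m\zeta^d}\ \ge\ \frac{\kappa A}4\zeta^s\ \ge\ \zeta^s.\tag{5.4}$$

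Finally, let $\Lambda_x=-\log\bar G(\cdot|x)$. Given the covariates, the death process $N_j(u)=\delta_j\mathbb 1\{Y_j\le u\}$ has compensator $\int_0^{u\wedge Y_j}\lambda(v|X_j)\,dv$. The corresponding censoring process has compensator $\Lambda_{X_j}(u\wedge Y_j)$; see [1, Chapter III].

**Lemma 5.1.** *If $(B,t)$ is admissible, $x\in B$ and $u\le t$, then*
$$|\bar G(u|x)\,\mathbb E\Gamma_B(u,t)-\bar G(t|x)|\le M\zeta^\gamma.$$

*Proof.* Since $0\le\Gamma_B\le1$, the case $\gamma=0$ is trivial. If $\gamma>0$, then A1 and A3 give, for $x'\in B$, the inequality between measures
$$|d\Lambda_{x'}-d\Lambda_x|(v)\le M\zeta^\gamma\big(dv+d\Lambda_x(v)\big)\quad\text{on }[0,\tau].$$
The process $Z(v)=\Gamma_B(u,v)/\bar G(v|x)$, $u\le v\le t$, takes values in $[0,1/\kappa]$. It satisfies
$$dZ(v)=Z(v-)\{d\Lambda_x(v)-dN^C(v)/n_B(v)\},$$
where $N^C$ counts the censorings of members of $\mathcal D_1$ in $B$. While $n_B(v)>0$, the compensator of $dN^C/n_B$ is the average of $d\Lambda_{X_j}$ over the individuals at risk. Since $\Lambda_x(\tau)\le\log(1/\kappa)$, it follows that
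$$|\mathbb EZ(t)-Z(u)|\le M\zeta^\gamma+MP(n_B(t)=0).$$
The last probability is $e^{-mH_B(t)}\le e^{-k/2}\le1/m\le\zeta^\gamma$. Multiply by $\bar G(u|x)\bar G(t|x)$ to conclude. ∎

**Lemma 5.2.** *Let $B$ be admissible with $\zeta\le\zeta_0$, and let $x\in B$. There is a process $\xi_B(u,x)\in[0,3]$, $0\le u\le t_B$, depending only on the members of $\mathcal D_2$ in $B$, with the following properties.*

*(a) Its mean $\bar\xi(u)$ is absolutely continuous, $\bar\xi(0)=1$, and $\int_0^t|\bar\xi'(u)|\,du\le M\zeta^s/S(t|x)$ for $t\le t_B$.*

*(b) Outside an event of probability $O(m^{-6})$, uniformly in $B$ and $x$, we have $\xi_B(u,x)=V_B(u,x)S(u|x)$ for all $u\le t_B$.*

*Proof.* In this proof, $M$ and $c$ do not depend on $A$. For $u\le t_B$, write $S=S(u|x)$, $\phi=\phi(u|x)$ and $\beta(u)=1/S+\phi/S^2$. Since $\phi/S^2$ is the derivative of $1/S$,
$$\int_0^t\beta(u)\,du\le\frac{\tau+1}{S(t|x)}.\tag{5.5}$$

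*Expansion of the hazard.* We claim that, for $x'\in B$,
$$\lambda(u|x')\le MS\beta(u),\qquad|\lambda(u|x')-\lambda(u|x)-l_u(x'-x)|\le M\zeta^s\beta(u),\tag{5.6}$$
where $l_u$ is a linear form that vanishes if $s\le1$. The first bound follows from (5.1) and (5.4).

For the second, put $\vartheta=\zeta S^{-1/s}\le1$. Define $y_1=D_xS\cdot(x'-x)/S$ and $\phi_1=D_x\phi\cdot(x'-x)$. Both vanish if $s\le1$. If $s>1$, then (5.1) gives
$$|y_1|\le M\vartheta,\qquad|\phi_1|\le M\zeta\phi^{1-1/s}\le M(\phi+\zeta^s).$$
We have $S(u|x')/S=1+y_1+O(\vartheta^s)$, and this ratio is at least $1/2$. Since $\vartheta^2\le\vartheta^s$,
$$S/S(u|x')=1-y_1+O(\vartheta^s),\qquad\phi(u|x')=\phi+\phi_1+O(\zeta^s).$$
For $1<s\le2$, Young's inequality and $s/(s-1)\ge s$ give
$$|\phi_1y_1|\le M(\zeta^s+\phi\vartheta^{s/(s-1)})\le M(\zeta^s+\phi\vartheta^s).$$
Multiplying the two expansions, we find
$$S\lambda(u|x')=\phi+\phi_1-\phi y_1+O(\zeta^s+\phi\vartheta^s),$$
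which proves (5.6).

*The weights.* By (5.2) and (5.4), we have $H_B(u)\ge c\zeta^dS$, and the least eigenvalue of $\mathbb E\Pi_B(u)$ is at least $2c_1mH_B(u)$ for some $c_1=c_1(d,\kappa)>0$.

Call $u$ *regular* if the least eigenvalue of $\Pi_B(u)$ is at least $c_1mH_B(u)$ and at most $2mH_B(u)$ members of $\mathcal D_2$ are at risk in $B$. This property is predictable. Apply (5.3) to the entries of $p_Bp_B^\top$, which lie in $[0,1]$. For large $A$, all $u\le t_B$ are then regular outside an event of probability $O(m^{-6})$.

At a regular time,
$$|w_j(u,x)|\le\frac M{mH_B(u)}\le\frac Mk,\qquad\sum_j|w_j(u,x)|\le M,\qquad\sum_jw_j(u,x)p_B(X_j)=p_B(x).$$
Together with (5.6), this yields
$$\Big|\sum_jw_j\lambda(u|X_j)-\lambda(u|x)\Big|\le M\zeta^s\beta(u),\qquad\sum_jw_j^2\lambda(u|X_j)\le\frac{M\beta(u)}{m\zeta^d}.\tag{5.7}$$

*The process.* Let $\xi=\xi_B(\cdot,x)$ be the solution of
$$d\xi(u)=\mathbb 1\{u\text{ regular}\}\,\xi(u-)\Big\{\sum_jw_j(u,x)\,dN_j(u)-\lambda(u|x)\,du\Big\},\qquad\xi(0)=1,$$
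stopped when it first reaches $[2,\infty)$. For large $m$, the weights are at most $1/2$ in absolute value at regular times. Hence $0\le\xi\le3$.

By (5.7), $\xi-1$ is a martingale plus a drift whose density is bounded by $M\zeta^s\beta(u)$. With (5.5), this proves (a).

By (5.4), the total drift up to $t_B$ is at most $M/A\le1/2$. The martingale has jumps bounded by $M/k$. Its predictable variation is at most $M/\{m\zeta^dS(t_B|x)\}\le M/k$.

A martingale starting at zero, with jumps bounded by $b$ and predictable variation bounded by $v$, reaches a level $y>0$ with probability at most $\exp\{-y^2/(2v+2by)\}$ [19, Lemma 2.1]. Hence $\xi$ is stopped with probability at most $e^{-ck}$, which is below $m^{-6}$ for large $A$. If $\xi$ is not stopped and all times are regular, it solves the same linear equation as $V_B(\cdot,x)S(\cdot|x)$. This proves (b). ∎

For admissible $(B,t)$ with $\zeta\le\zeta_0$, define $R_B^*(t)$ by (2.1) with $\xi_B/S$ in place of $V_B$. For $\zeta>\zeta_0$, put $R_B^*=R_B$.

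**Lemma 5.3.** *Let $(B,t)$ be admissible and $x\in B$. For an observation independent of the blocks,*
$$\big|\mathbb E[R_B^*(t)\mid X=x]-\bar G(t|x)\big|\le\begin{cases}M\zeta^\gamma&\text{if }\zeta>\zeta_0,\\ M\zeta^{\gamma+s}/S(t|x)&\text{if }\zeta\le\zeta_0.\end{cases}$$

*Proof.* The first case is Lemma 5.1 with $u=0$. For the second, put
$$\Psi(u)=\bar G(u|x)\Gamma_B(u,t)-\bar G(t|x).$$
This function has total variation at most $2$, and $\Psi(t)=0$. Given $X=x$, we have $P(Y\ge u)=S(u|x)\bar G(u|x)$ and $P(Y\in du,\delta=0)=-S(u|x)\,d\bar G(u|x)$. Therefore
$$\mathbb E[R_B^*(t)\mid X=x,\mathcal D_1,\mathcal D_2]=\Gamma_B(0,t)+\int_{(0,t]}\xi_B\,d\Psi=\bar G(t|x)+\int_{(0,t]}(\xi_B-1)\,d\Psi.$$
The processes $\xi_B$ and $\Psi$ are independent. Average over $\mathcal D_2$, integrate by parts, and then average over $\mathcal D_1$. The last integral is seen to have mean
$$-\int_0^t\mathbb E\Psi(u)\,\bar\xi'(u)\,du.$$
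Lemmas 5.1 and 5.2(a) give the result. ∎

**Proof of Lemma 3.6.**

*Step 1: the selected cubes.* Apply (5.3), with $f=1$ and the block $\mathcal D_0$, to the $O(m)$ dyadic cubes of volume greater than $2^{-d}/m$. For large $A$, outside an event of probability $O(m^{-5})$, the following hold for all $u\le\tau$:

- if at least $k$ members of $\mathcal D_0$ are at risk in $B$ at time $u$, then $mH_B(u)\ge k/2$;
- if $mH_B(u)\ge2k$, then at least $k$ members are at risk.

Both implications extend to all dyadic cubes, because each smaller cube lies in one of the listed cubes with $mH_B\le1/\kappa<k/2$. From now on, we condition on such a block $\mathcal D_0$.

Fix $z\in\mathcal Z$ and write $\sigma=\sigma(z)$. Let $\zeta_1$ be the smallest power of two with $\kappa^2m\sigma\zeta_1^d\ge2k$. Then
$$\zeta_1^d\le\frac{M\log m}{m\sigma}=M\zeta_0^d\,\frac{\zeta_0^s}\sigma.\tag{5.8}$$
Since $\sigma\ge r_n^{1+1/s}\ge r_nh$, we have $m\sigma h^d\ge(\log m)/r_n$. As $r_n\to0$, this gives $\zeta_1\le h$.

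Let $(x',u)\in W(z)$. The dyadic cube of side $\zeta_1$ containing $x'$ lies within distance $(1+\sqrt d)h$ of $x$. By (5.2), it satisfies $mH_B(u)\ge2k$. Thus $B(x',u)$ has side at most $\zeta_1$, and $(B(x',u),u)$ is admissible.

Consider the pairs $(i,B)$ in which $i$ belongs to the main sample, $B$ is admissible with $\zeta\le\zeta_0$, and $X_i\in B$. The expected number of such pairs for which the identity of Lemma 5.2(b) fails at $x=X_i$ is $O(m^{-5}\log m)$. Outside an event of that probability, $\hat\Sigma_n$ coincides on all of $\mathcal Z$ with the matrix $\hat\Sigma_n^*$ built from the $R_B^*$.

*Step 2: bias.* Let $(x',u)\in W(z)$, and let $\zeta$ be the side of $B(x',u)$. If $\zeta\le\zeta_0$, then (5.4) and $S(u|x')\ge\sigma$ give
$$\frac{\zeta^{\gamma+s}}{S(u|x')}\le\zeta_0^\gamma\min\Big(1,\frac{\zeta_0^s}\sigma\Big)\le\zeta_0^\gamma\Big(\frac{\zeta_0^s}\sigma\Big)^{s/(s+1)}.$$
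If $\zeta_0<\zeta\le\zeta_1$, then (3.2) and (5.8) give
$$\zeta^\gamma\le\zeta_0^\gamma\Big(\frac\zeta{\zeta_0}\Big)^{ds/(s+1)}\le M\zeta_0^\gamma\Big(\frac{\zeta_0^s}\sigma\Big)^{s/(s+1)}.$$
Integrating the bound of Lemma 5.3 against $\|K_zp_zp_z^\top\|\,\ell$, we obtain
$$\sigma^{s/(s+1)}\|\mathbb E\hat\Sigma_n^*(z)-\Sigma(z)\|\le M\rho_n.\tag{5.9}$$
If $S(\tau|\cdot)\ge\kappa$, then (5.8) gives $\zeta_1\le\zeta_0$. In that case Lemma 5.3 bounds the bias by $M\zeta_0^s\le Mr_n$.

*Step 3: fluctuation.* Write $\hat\Sigma_n^*(z)=\sum_BZ_B$, where
$$Z_B=\frac1{n'}\sum_{i:X_i\in B}\int_0^{t_B}(K_zp_zp_z^\top)(X_i,u)\,\mathbb 1\{B(X_i,u)=B\}\,R_{i,B}^*(u)\,du.$$
Here $R_{i,B}^*$ is $R_B^*$ computed from observation $i$ of the main sample, and $B$ ranges over admissible cubes of side at most $\zeta_1$. For a fixed side $\zeta$, at most $M(h/\zeta)^d$ cubes contribute. Their $Z_B$ are independent, because they use disjoint parts of the Poisson samples.

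We have $\sup_{u\le t_B}|R_{i,B}^*(u)|\le U_i$, where $U_i=1$ if $\zeta>\zeta_0$, and $U_i=7/S(Y_i\wedge t_B|X_i)$ otherwise. Note that $Y\le T$ and
$$\mathbb E[1/S(T\wedge t|x)\mid X=x]=1-\log S(t|x).$$
Together with (5.4), this gives
$$U_i\le Mm\zeta^d,\qquad\mathbb E[U_i\mid X_i]\le M\log m.\tag{5.10}$$
Put $\Delta=m\zeta^d\log m$. The exponential formula for Poisson sums yields
$$\mathbb E\exp\Big(\sum_{i:X_i\in B}\frac{U_i}\Delta\Big)=\exp\Big(n'\int_B\mathbb E[e^{U/\Delta}-1\mid X=x']\,\ell(x')\,dx'\Big)\le M.$$
Since $\|Z_B\|\le M(mh^d)^{-1}\sum_{i:X_i\in B}U_i$, the entries of $Z_B$ have subexponential norm at most $M(\zeta/h)^d\log m$.

A centred sum of $\nu$ independent variables with subexponential norms at most $b$ exceeds $Mb(\sqrt{\nu y}+y)$ in absolute value with probability at most $2e^{-y}$ [20, Theorem 2.8.1]. Take $y$ to be a large multiple of $\log m$, and sum the resulting geometric series over the sides $\zeta\le\zeta_1$. For any fixed $a$, outside an event of probability $O(m^{-a})$,
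$$\|\hat\Sigma_n^*(z)-\mathbb E\hat\Sigma_n^*(z)\|\le M(\zeta_1/h)^{d/2}\log^2m.$$
Because $h^{s+1}\le\sigma\le1$, we have $h\sigma^{(s-1)/(s+1)}\le h^{s\wedge1}$. Hence, by (5.8),
$$\sigma^{s/(s+1)}\|\hat\Sigma_n^*(z)-\mathbb E\hat\Sigma_n^*(z)\|\le M\big(h^{s\wedge1}\log^4m\big)^{1/2}\sqrt{\frac{\log m}{mh^{d+1}}}\le Mr_n.\tag{5.11}$$
The last inequality is clear if $h^{s\wedge1}\log^4m\le1$. Otherwise $1/h$ is at most a power of $\log m$, and the middle expression is at most $m^{-1/3}\le h^s$.

*Step 4: uniformity.* By (5.9) and (5.11), the asserted bound holds simultaneously on any fixed subset of $\mathcal Z$ of polynomial size in $m$, outside an event of probability $O(m^{-4})$. Return now to the original model, where this statement and the identity $\hat\Sigma_n=\hat\Sigma_n^*$ on $\mathcal Z$ hold with high probability.

By (5.10) and C(i), the function $\hat\Sigma_n^*-\Sigma$ is bounded and Lipschitz on $\mathcal Z$, with constants polynomial in $m$. The function $\sigma^{s/(s+1)}$ is Hölder with a fixed exponent and constant. A sufficiently fine net of $\mathcal Z$, of polynomial size, therefore gives the bound on all of $\mathcal Z$. ∎

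For the last two proofs, fix a $C^\infty$ probability density $b$ on $\mathbb R$ that is positive on $(0,1)$ and zero elsewhere. The *bump of an interval* is $b$ rescaled to a probability density on that interval. Choose $L_0$ so that the bumps of $[0,\tau]$ and $[0,\tau/3]$ satisfy A2 with constant $L_0/2$.

We shall use the following elementary fact. If $\eta\le1$ and the derivatives of order $i=0,1,2$ of a function are bounded by $c\eta^{s-i}$, then it satisfies the bounds of A2 with constant $Mc$. This follows by treating separately distances smaller and larger than $\eta$.

**Proof of Lemma 3.9.** This is the classical construction. Let $C$ be independent of $(X,T)$ and uniform on $[\tau,2\tau]$. Under $P_0$, let $\phi$ be the bump of $[0,\tau]$.

Put $\eta=(\log n/n)^{1/(2s+d+1)}$. Fix a smooth nonzero function $f$, supported in the unit ball, with $\int f(x,t)\,dt=0$ for all $x$. Choose $\nu\asymp\eta^{-(d+1)}$ disjoint balls of radius $\eta$ in $\mathcal C\times[\tau/4,3\tau/4]$, with centres $z_j$. Define $P_j$ by adding $c\eta^sf((z-z_j)/\eta)$ to $\phi$.

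For small $c$, these laws belong to $\mathcal P$ and are separated as required. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$n\,\mathrm{KL}(P_j,P_0)\le Mc^2n\eta^{2s+d+1}=Mc^2\log n.$$
This is at most $\frac14\log\nu$ when $c$ is small. ∎

**Proof of Lemma 3.10.** Fix an integer $J>(1+\epsilon')/\epsilon'$. Constants may now depend on $J$. For a small $c_2>0$, put
$$\eta=n^{-(1+\epsilon')/(s+d)},\qquad\sigma_0=c_2\eta^s,\qquad v_0=c_2\eta^\gamma,\qquad\eta_1=\eta^{s/(s+1)}.$$
We build laws whose observed density is affine in each of some local integer parameters, while the survival probability at time $2\tau/3$ records their common parity.

*Step 1: a sequence of probabilities.* Define $q\in(0,1)$ by $q^{2^d(J+1)}=\sqrt\kappa$. Choose distinct $u_0,\dots,u_J>0$ so large that $q(1+J/u_l)<1$ for every $l$. For $y\in[0,J]$, put $a_l=1+y/u_l$.

Consider, near the origin of $\mathbb R^{J+1}$, the map
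$$(\mu_0,\dots,\mu_J)\longmapsto\Big(\sum_{l=0}^J\log\frac{a_l}{a_l+\mu_l}\Big)_{y=0,\dots,J}.$$
Its Jacobian at the origin has entries $-u_l/(u_l+y)$. This is a Cauchy matrix with rescaled columns, so it is invertible. By the inverse function theorem, there are smooth functions $\mu_l(v)$, defined near zero with $\mu_l(0)=0$, such that $a_l'=a_l+\mu_l(v)$ satisfies
$$\prod_{l=0}^J\frac{a_l}{a_l'}=\exp\{(-1)^yv\}\qquad\text{for }y=0,\dots,J.\tag{5.12}$$
If $v=0$, this product equals one for every real $y\in[0,J]$.

With the convention $a_{-1}'=a_{J+1}=1$, set
$$f_l=\frac{qa_l}{a_{l-1}'}\quad(0\le l\le J+1),\qquad g_l=\frac{qa_l'}{a_l}\quad(0\le l\le J).$$
For small $v$, these numbers lie in $(0,1)$. The successive partial products of the sequence
$$f_0,\ g_0,\ f_1,\ g_1,\ \dots,\ g_J,\ f_{J+1}\tag{5.13}$$
are $qa_0,\ q^2a_0',\ q^3a_1,\ \dots,\ q^{2J+2}a_J',\ q^{2J+3}$. All of them are affine in $y$, and the last is constant.

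*Step 2: the laws.* Choose a smooth $\psi\ge0$, supported in $[-2/3,2/3]^d$, with $\sum_{j\in\mathbb Z^d}\psi(\cdot-j)=1$. Choose a smooth $\chi$ with values in $[0,1]$, compactly supported in $(-1,1)^d$ and equal to one on the support of $\psi$.

Let $Q_j=\eta(j+[-1,1)^d)$. For each $\iota\in\{0,1\}^d$, the cubes $Q_j$ with $j\equiv\iota\pmod2$ partition $\mathbb R^d$. To each $Q_j$ that meets $I$, attach a parameter $\omega_j\in\{0,\dots,J\}$. In $\mathcal P_n^+$ all the $\omega_j$ are even, and in $\mathcal P_n^-$ all are odd. Given $X=x$, the variables $T$ and $C$ are independent, with the following laws.

- On $[0,\tau/3]$, the variable $T$ has mass $1-\sigma_0$, spread according to the bump. The variable $C$ has no mass there.

- The interval $[\tau/3,2\tau/3]$ is divided into $2^d$ equal stages, indexed by $\iota$. Each stage is divided into $2J+3$ equal intervals, which correspond in order to the terms of (5.13). In stage $\iota$, for $x\in Q_j$ with $j\equiv\iota$, take
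$$y=\omega_j\chi(x/\eta-j),\qquad v=v_0\psi(x/\eta-j).$$
Across an interval marked $f_l$, the function $S$ is multiplied by $f_l$ and $\bar G$ is constant. Across an interval marked $g_l$, the function $\bar G$ is multiplied by $g_l$ and $S$ is constant. In both cases the lost mass is spread according to the bump of the interval.

- The remaining mass of $T$ follows the bump of $[2\tau/3,2\tau/3+\eta_1]$. The remaining mass of $C$ is uniform on $[\tau,2\tau]$.

Wherever $v\ne0$, we have $y=\omega_j$. So (5.12) and the partition of unity show that, for every law in $\mathcal P_n^\pm$ and every $x\in I$,
$$S(2\tau/3|x)=\sigma_0q^{2^d(J+2)}e^{\pm v_0},\qquad\bar G(\tau|x)=\sqrt\kappa\,e^{\mp v_0}.\tag{5.14}$$
At $t_n=2\tau/3+\eta_1/2$, the density is $b(1/2)S(2\tau/3|x)/\eta_1$. Its two values differ by at least
$$c\,\sigma_0v_0/\eta_1=c\,c_2^2\,\eta^{\gamma+s^2/(s+1)}=c\,c_2^2\,n^{-(1+\epsilon')\alpha_2}.$$
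This proves (a).

*Step 3: membership in $\mathcal P$.* For small $c_2$, Assumption A1 follows from (5.14).

The density $\phi$ is a sum of three smooth functions. The first satisfies A2 with constant $L_0/2$. The second has the form $c_2\eta^sF(x/\eta,t)$, where the derivatives of $F$ up to order two are bounded uniformly in $\eta$, $\omega$ and small $c_2$. Here we use that $\chi$ and $\psi$ vanish near the boundaries of the cubes. By (5.14), the third does not depend on $x$. Since $\sigma_0/\eta_1=c_2\eta_1^s$, it is a bounded multiple of $c_2\eta_1^sb((t-2\tau/3)/\eta_1)$. Thus A2 holds for small $c_2$.

Finally, $g_l=q(1+\mu_l(v)/a_l)$ with $\mu_l(0)=0$. On $[0,\tau]$, the conditional density of $C$ therefore has the form $F_0(t)+v_0F_1(x/\eta,t)$, where $F_1$ and its first derivatives are uniformly bounded. Its values at $x$ and $x'$ differ by at most
$$Mv_0\min(1,|x-x'|/\eta)\le Mc_2|x-x'|^\gamma.$$
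This gives A3 for small $c_2$.

*Step 4: the mixtures.* Let $\pi_+$ and $\pi_-$ be the probability measures with weights $2^{1-J}\binom J\omega$ on the even and on the odd $\omega\in\{0,\dots,J\}$, respectively. They give the same mean to every polynomial of degree less than $J$, since the $J$-th finite difference of such a polynomial vanishes. Draw the $\omega_j$ independently from $\pi_+$ for the first mixture, and from $\pi_-$ for the second.

Consider the density of one observation at $(x,t,\delta)$. For $t\le\tau/3$, it does not depend on $\omega$. The same holds for $t>2\tau/3$, because the factors $e^{\pm v_0}$ in (5.14) cancel.

Now let $t$ belong to an interval of stage $\iota$. The interval determines $\delta$. The density equals its bump multiplied by the decrease of $S\bar G$ across it. Each completed stage multiplies $S\bar G$ by the constant $q^{2J+3}$. The decrease is therefore a constant times the difference of two consecutive partial products of (5.13), the empty product included. It is an affine function of the single parameter $\omega_j$ with $j\equiv\iota$ and $x\in Q_j$, and this function is the same for both parities.

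The likelihood of the sample is thus a polynomial in $(\omega_j)$, whose degree in $\omega_j$ is at most
$$\nu_j=\#\{i\le n:X_i\in Q_j,\ Y_i>\tau/3\}.$$
Hence the two mixture densities coincide on the event $\{\max_j\nu_j<J\}$. Under every law considered, $P(X\in Q_j,Y>\tau/3)\le(2\eta)^d\sigma_0$. So the complement of this event has probability at most
$$M\eta^{-d}\big(n(2\eta)^d\sigma_0\big)^J\le Mn^{1+\epsilon'-\epsilon'J}\longrightarrow0.$$
This bounds the total variation distance and proves (b). ∎
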